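# Finite-gain guarantees and their limits for adaptive model predictive control of Lipschitz systems on a compact invariant set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown Lipschitz discrete-time system with $n$ measured states and $m$ inputs. It has an equilibrium at the origin, evolves in a known compact invariant set, and is subject to additive disturbances of unknown size. Suppose that a controller designed with full knowledge of the system attains $\ell_p$-gain $\gamma\ge1$, where $1\le p<\infty$ and gain inequalities may contain an additive constant. We construct an adaptive predictive controller, based on *kinky inference*, that knows neither the system, nor its Lipschitz constant, nor $\gamma$. For fixed dimensions and Lipschitz constant, its gain is at most of order $\gamma^{2+(n+m)/p}$, up to logarithmic factors. No deterministic controller has a smaller worst-case exponent when $n\ge2$, the constraint set is a cube, and the Lipschitz bound exceeds an absolute constant. If Lipschitz continuity is weakened to Hölder continuity with exponent below one, then on the cube every deterministic controller has infinite gain on some system with $\gamma=1$.

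## 1. Introduction

**Motivation.** Adaptive model predictive control (MPC) builds its prediction model from closed-loop data. Zuliani, Soloperto and Lygeros (2023) show that, when the model is learned by kinky inference, such a scheme drives an unknown Hölder continuous system to the origin. Their analysis uses exact data and a terminal controller that works for every system compatible with the initial uncertainty.

Without these two ingredients, the controller must discover how to stabilize the system from data that it cannot trust. A disturbance then acts twice: it moves the state, and it falsifies a sample that may be used for a long time. The closed-loop $\ell_p$-gain accounts for both effects, and it also certifies robustness to unmodeled dynamics. We therefore ask: *if gain $\gamma$ is attainable when the system is known, what gain is attainable when only its regularity is known?*

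**Related works.** Kinky inference was developed by Calliess (2014) and Calliess et al. (2020). Limon et al. (2017) and Manzano et al. (2019) use it in MPC, and treat the prediction error through robustness of the closed loop. For linearly parametrized nonlinear systems, Köhler (2026) bounds the tracking cost linearly in the disturbance energy. That result needs either open-loop stability, or local stabilizing feedbacks and small uncertainty. Ho et al. (2021) allow large uncertainty and bound the number of violations of a specification, with the disturbance bound included in the model class. Muehlebach et al. (2025) bound regret over Lipschitz classes under stochastic noise and persistence of excitation.

Finite-gain adaptive control is best understood for linear systems. Controllers are given by Cusumano and Poolla (1988), Rantzer (2021) and Chen et al. (2021), and lower bounds by Megretski and Rantzer (2003) and Chen and Hazan (2021). For nonparametric systems on unbounded domains, even boundedness cannot be guaranteed beyond a critical Lipschitz constant (Xie and Guo, 2000; Liu, 2026). We accordingly work on a compact invariant set. We know of no earlier finite-gain guarantee for all the Lipschitz systems considered here, or of a lower bound that identifies the growth of the optimal gain.

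Several of our tools are borrowed. The optimistic treatment of unvisited regions is that of R-max (Brafman and Tennenholtz, 2002), and our rule for discarding data adapts a charging argument from caching (Young, 2002). Cycling through candidate controllers goes back to Mårtensson (1985). The lower bounds use hidden bumps, as in continuum-armed bandits (Kleinberg, 2004), and disturbances that make one system imitate another, as is usual in minimax adaptive control.

**Contribution.** Let $d=n+m$. We consider $q$-Lipschitz systems with an equilibrium at the origin, measured state, a known compact invariant set, and known-model gain $\gamma$. All controllers are deterministic.

- A min–max MPC scheme that knows $q$ and $\gamma$ attains a gain of order $q^{1+d/p}\gamma^{2+d/p}$, up to a logarithmic factor (Theorem 1). It needs no terminal controller, disturbance bound or excitation condition.
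- A single controller attains this order, up to further logarithmic factors, without knowing $q$ or $\gamma$ (Theorem 2). It thus has finite gain on every such system on which some controller has finite gain.
- On the cube, for $n\ge2$ and $q$ above an absolute constant, the exponent $2+d/p$ of $\gamma$ is optimal (Theorem 3).
- On the cube, no controller has the finite-gain property of Theorem 2 for any Hölder exponent below one (Theorem 4).

**Outline.** Section 2 defines the problem and the scheme. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 states what remains open.

**Notation.** The norm $\|\cdot\|$ is the maximum norm, $x^i$ is the $i$-th entry of $x$, and $\mathbf 1$ is the all-ones vector. Logarithms have base 2, and $\mathbb N=\{0,1,\dots\}$. We fix $p\in[1,\infty)$. The symbols $c,C$ denote positive constants that depend only on $n,m,p$ and may change from line to line.

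## 2. Problem Setup

**System description:** The system is

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad z_t:=(x_t,u_t)\in\mathscr Z\subset\mathbb R^n\times\mathbb R^m. \tag{1}$$

The state is measured, while $f$ and $w_t$ are unknown. Let $\mathscr X$ be the projection of $\mathscr Z$ onto the state space, and let $\mathscr U(x)=\{u:(x,u)\in\mathscr Z\}$.

**Assumption 1.** The set $\mathscr Z$ is known and compact, contains the origin, and is scaled so that $\|z\|\le1$ on it. Moreover, $f(\mathscr Z)\subseteq\mathscr X$, $x_0\in\mathscr X$, and the disturbances are *admissible*, meaning that $x_{t+1}\in\mathscr X$ for all $t$.

One may think of $\mathscr Z$ as the set of pairs permitted by a robust safety filter. Such a filter confines the state but need not stabilize it.

A *controller* is a deterministic rule that selects $u_t\in\mathscr U(x_t)$ from $x_0,\dots,x_t$. Set $\ell(z)=\|z\|^p$ and $E_T=\sum_{t<T}\|w_t\|^p$. A controller *has gain $\Gamma$ on $f$* if there is $b<\infty$ such that

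$$\sum_{t<T}\ell(z_t)\le b+\Gamma^pE_T \tag{2}$$

for all $T$, all $x_0\in\mathscr X$ and all admissible disturbances. For $p=2$, this covers positive definite quadratic stage costs up to constant factors.

**Assumption 2.** For some $q,\gamma\ge1$, the map $f$ is $q$-Lipschitz on $\mathscr Z$, $f(0)=0$, and some controller, which may depend on $f$, has gain $\gamma$ on $f$.

We write $\mathcal F(q,\gamma)$ for the set of all such maps $f:\mathscr Z\to\mathscr X$. For product constraints, the existence of a finite $\gamma$ is equivalent to exponential stabilizability (Remark 1).

**Kinky inference:** Let $a_j=2^{-j}$ and $\eta=1/(20\gamma)$. Split $\mathscr Z\setminus\{0\}$ into the *shells*

$$\mathscr Z_j=\{z\in\mathscr Z:a_j/2<\|z\|\le a_j\},\qquad j\in\mathbb N.$$

A uniform grid partitions $\mathscr Z_j$ into at most $M=\lceil40q\gamma\rceil^d$ *cells* of diameter at most $\eta a_j/q$. The bound $M$ is the same for every shell.

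The data set $\mathcal D$ consists of some of the past samples $(z_s,x_{s+1})$. For $z\in\mathscr Z_j$, let $\mathcal D(z)$ contain those for which $z_s$ lies in the cell of $z$. If $\mathcal D(z)\neq\emptyset$, define the entrywise bounds

$$f^{\max}(z)=\min_{(z',y')\in\mathcal D(z)}\big[y'+\mathbf 1(q\|z-z'\|+2\eta a_j)\big],$$

$$f^{\min}(z)=\max_{(z',y')\in\mathcal D(z)}\big[y'-\mathbf 1(q\|z-z'\|+2\eta a_j)\big],$$

and the prediction set

$$P(z)=\{y\in\mathscr X:f^{\min}(z)\le y\le f^{\max}(z)\}. \tag{3}$$

If $\mathcal D(z)=\emptyset$, we call the cell *empty* and set $P(z)=\emptyset$.

A sample with $z_s\in\mathscr Z_j$ is *corrupted* if $\|w_s\|>\eta a_j$. The controller is not told which samples are corrupted.

**Model Predictive Control scheme:** We use min–max feedback MPC (Scokaert and Mayne, 1998) with terminal cost $V_f(x)=4\gamma^p\|x\|^p$, horizon $N=\lceil2(2\gamma)^p\rceil$, and the option of ending a prediction early. Set $V_0=V_f$ and $V_k(0)=0$. For $x\ne0$ and $k\ge1$, define

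$$Q_k(x,u)=\ell(x,u)+\sup_{y\in P(x,u)}V_{k-1}(y),\qquad V_k(x)=\min\Big\{V_f(x),\inf_{u\in\mathscr U(x)}Q_k(x,u)\Big\}, \tag{4}$$

with $\sup\emptyset=0$. A prediction that reaches an empty cell therefore incurs no further cost. This optimism is the only source of exploration.

By induction, $0\le V_k\le V_{k-1}\le V_f$, and $V_k$ does not increase when the sets $P(z)$ shrink. We call the MPC problem *feasible at $x\neq0$* if

$$\inf_{u\in\mathscr U(x)}Q_N(x,u)\le V_f(x). \tag{5}$$

When (5) fails, data are discarded from the shells in the *window*

$$\mathcal J(x)=\{j\in\mathbb N:\|x\|/2\le a_j\le2\gamma\|x\|\},$$

which has at most $L=\log(8\gamma)$ elements.

The scheme starts with $\mathcal D=\emptyset$ and a counter $\chi_j=0$ for each shell. If $x_t=0$, it applies $u_t=0$ and changes nothing. Otherwise it performs three steps.

1. While (5) fails at $x_t$ and some shell of $\mathcal J(x_t)$ contains a sample, make the following *pass*. Add the *charge* $(\|x_t\|/2)^p$ to $\chi_j$ for every $j\in\mathcal J(x_t)$. Then, for every $j$ with $\chi_j\ge a_j^p$, erase all samples in $\mathscr Z_j$ and reset $\chi_j$ to zero.
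2. Apply an input $u_t\in\mathscr U(x_t)$ with $Q_N(x_t,u_t)\le\inf_uQ_N(x_t,u)+\|x_t\|^p/2$.
3. If the cell of $z_t$ is nonempty and $x_{t+1}\notin P(z_t)$, delete all samples in that cell. Otherwise, add $(z_t,x_{t+1})$ to $\mathcal D$.

After at most $\lceil(4\gamma)^p\rceil$ passes the window contains no samples. The scheme is therefore well defined even when Assumption 2 fails.

## 3. Theoretical analysis

We first extract a storage function from Assumption 2, using the available storage construction of Willems (1972). It appears only in the analysis.

**Lemma 1.** *Under Assumptions 1 and 2, there are $S:\mathscr X\to\mathbb R_{\ge0}$ and a feedback $\kappa(x)\in\mathscr U(x)$ such that, for all $x,y\in\mathscr X$,*

$$S(x)\le\gamma^p\|x\|^p,\qquad \ell(x,\kappa(x))+S(y)\le S(x)+\gamma^p\|y-f(x,\kappa(x))\|^p. \tag{6}$$

*In particular, $\ell(x,\kappa(x))\le S(x)$.*

**Proof.** Let $S_0(x)$ be the infimum, over all controllers, of

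$$\sup_{T\ge0,\ w}\ \sum_{t<T}\big(\ell(z_t)-\gamma^p\|w_t\|^p\big),\qquad x_0=x,$$

where $w$ is admissible. Then $0\le S_0\le b$. After the first transition, the continuation of a controller is again a controller. Hence

$$S_0(x)\ge\inf_{u\in\mathscr U(x)}\ \sup_{y\in\mathscr X}\big[\ell(x,u)-\gamma^p\|y-f(x,u)\|^p+S_0(y)\big].$$

The supremum is lower semicontinuous in $u$ and $\mathscr U(x)$ is compact, so a minimizer $\kappa(x)$ exists. The function $S=S_0-\inf S_0$ thus satisfies the second inequality in (6). Taking $y=f(x,\kappa(x))$ gives $\ell(x,\kappa(x))\le S(x)$.

Finally, choose a sequence of states along which $S\to0$. Along it, $(x,\kappa(x))\to0$, and so $f(x,\kappa(x))\to0$. Passing to the limit in the second inequality gives $S(y)\le\gamma^p\|y\|^p$. ∎

**Remark 1.** Let $\mathscr Z=\mathscr X\times\mathscr U$, and let $f:\mathscr Z\to\mathscr X$ be $q$-Lipschitz with $f(0)=0$. A finite $\gamma$ exists if and only if there are $B\ge1$ and $\beta\in(0,1)$ such that every $x_0$ admits an undisturbed trajectory with $\|z_t\|\le B\beta^t\|x_0\|$.

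For necessity, (6) with $w=0$ gives $S(x_{t+1})\le(1-\gamma^{-p})S(x_t)$. For sufficiency, choose $k$ with $B\beta^k\le1/2$ and apply these inputs in open loop, replanning every $k$ steps. Let $W$ be the sum of $\|w_s\|$ over a block starting at time $t$. Then $\|x_{t+k}\|\le\|x_t\|/2+q^kW$, and $\|z_s\|\le B\|x_t\|+q^kW$ within the block. Young's convolution inequality yields (2).

The next lemma shows that infeasibility proves the presence of a corrupted sample, and locates it to within $L$ shells.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $x\ne0$. If no shell of $\mathcal J(x)$ contains a corrupted sample, then (5) holds.*

**Proof.** Write $r=\|x\|$ and $\Delta=\frac12(r/2)^p$. We prove by induction on $k\ge0$ that

$$S(y)\le\min\{\gamma^pr^p,k\Delta\}\quad\Longrightarrow\quad V_k(y)\le2S(y)+2\gamma^pr^p. \tag{7}$$

If $\|y\|\le r/2$, the conclusion follows from $V_k(y)\le V_f(y)\le2\gamma^pr^p$.

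Otherwise, let $z=(y,\kappa(y))$. Since $\ell(z)\le S(y)$, the hypothesis forces $k\ge1$ and $r/2<\|z\|\le\gamma r$. Thus $z\in\mathscr Z_j$ for some $j\in\mathcal J(x)$.

Suppose that $y^+\in P(z)$. The cell of $z$ then contains a sample $(z',y')$, which is not corrupted. Therefore

$$\|y^+-f(z)\|\le\|y^+-y'\|+\|y'-f(z')\|+\|f(z')-f(z)\|\le5\eta a_j\le\frac{\|z\|}{2\gamma}.$$

By (6), $S(y^+)\le S(y)-\ell(z)/2\le(k-1)\Delta$. The induction hypothesis applies to $y^+$, and we obtain

$$Q_k(z)\le2S(y)+2\gamma^pr^p. \tag{8}$$

If $P(z)=\emptyset$, then (8) holds because $Q_k(z)=\ell(z)\le S(y)$. This proves (7).

Since $S(x)\le\gamma^pr^p\le N\Delta$, we may take $y=x$ and $k=N$ in (8). This gives $Q_N(x,\kappa(x))\le4\gamma^pr^p$, which implies (5). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $T$, the scheme with parameters $(q,\gamma)$ satisfies*

$$\sum_{t<T}\ell(z_t)\le C(q\gamma)^{p+d}\big(1+\gamma^p\log(2\gamma)\,E_T\big). \tag{9}$$

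*Moreover, $\limsup_t\|z_t\|\le Cq\gamma^3\limsup_t\|w_t\|$. In particular, $z_t\to0$ whenever $w_t\to0$.*

**Proof.** Part a) shows that the value function decreases whenever the prediction is correct. Part b) bounds the loss of data in terms of the disturbances. Parts c) and d) deduce the two claims.

**a) Decrease of the value function:** Let $V_t^*$ denote $V_N(x_t)$, computed after Step 1 at time $t$. By Lemma 2, (5) holds when Step 1 ends. For $x_t\ne0$, Step 2 thus gives

$$\ell(z_t)\le Q_N(z_t)\le V_t^*+\ell(z_t)/2. \tag{10}$$

Hence $\ell(z_t)\le2V_t^*$, and this also holds for $x_t=0$.

Call $t$ *predicted* if $x_t\ne0$ and $x_{t+1}\in P(z_t)$. At such a time, with the data used in Step 2,

$$V_N(x_{t+1})\le V_{N-1}(x_{t+1})\le Q_N(z_t)-\ell(z_t)\le V_t^*-\ell(z_t)/2.$$

Step 3 then adds a sample to a nonempty cell, which only shrinks prediction sets. If a pass is made at time $t+1$, then $V_N(x_{t+1})$ already equals its largest possible value $V_f(x_{t+1})$, so erasing data cannot increase it. Consequently,

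$$V_{t+1}^*\le V_t^*-\ell(z_t)/2\qquad\text{at predicted times.} \tag{11}$$

At all other times we use

$$V_{t+1}^*\le V_f(x_{t+1})\le4\gamma^p(q\|z_t\|+\|w_t\|)^p, \tag{12}$$

adding the nonnegative term $V_t^*-\ell(z_t)/2$ to the right-hand side. Let $Y_T$ be the sum of $\ell(z_t)$ over the unpredicted times $t<T$. Summing over $t$ and using $V_0^*\le4\gamma^p$ gives

$$\sum_{t<T}\ell(z_t)\le8\gamma^p+2^{p+2}\gamma^p\,(q^pY_T+E_T). \tag{13}$$

**b) Loss of data:** Among the times $t<T$, let $\nu_j$ count the cell deletions in $\mathscr Z_j$ made by Step 3. Let $e_j$ count the erasures of $\mathscr Z_j$ made by Step 1.

Suppose that Step 3 deletes a cell of $\mathscr Z_j$ at time $t$. Then either $\|w_t\|>\eta a_j$ or a deleted sample is corrupted, since otherwise Lipschitz continuity would give $x_{t+1}\in P(z_t)$. Assign the deletion to one such transition. The transition at time $t$ is not stored, and a stored sample is deleted at most once. Distinct deletions are therefore assigned to distinct transitions, and

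$$\sum_j\nu_ja_j^p\le\eta^{-p}E_T. \tag{14}$$

By Lemma 2, each pass can be assigned to a corrupted sample that lies in the window when the pass begins. Fix such a sample, taken at time $s$ in $\mathscr Z_j$. Every pass assigned to it adds its charge, which is at most $a_j^p$, to $\chi_j$. The sample is gone once $\chi_j$ reaches $a_j^p$. The total charge assigned to it is thus at most

$$2a_j^p\le2\eta^{-p}\|w_s\|^p. \tag{15}$$

Each charge is added to at most $L$ counters, and each erasure of $\mathscr Z_j$ removes at least $a_j^p$ from $\chi_j$. Hence

$$\sum_je_ja_j^p\le2L\eta^{-p}E_T. \tag{16}$$

**c) Finite gain:** At an unpredicted time with $z_t\in\mathscr Z_j$, Step 3 either deletes a cell or fills an empty one. Cells of $\mathscr Z_j$ are filled at most $M(1+e_j)+\nu_j$ times. The number of unpredicted times in this shell is therefore at most

$$M(1+e_j)+2\nu_j. \tag{17}$$

Since $\sum_ja_j^p\le2$, inequalities (14) and (16) give

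$$Y_T\le2M+4ML\eta^{-p}E_T.$$

Substituting into (13), with $M\le(41q\gamma)^d$ and $\eta^{-1}=20\gamma$, proves (9).

**d) Convergence:** Fix $\delta>\limsup_t\|w_t\|$. Only finitely many transitions have $\|w_s\|>\delta$.

A pass with $\|x_t\|\ge2\delta/\eta$ is assigned to one of these transitions and has charge at least $(\delta/\eta)^p$. By (15), there are finitely many such passes. The other passes affect only shells with $a_j\le80\gamma^2\delta$. Likewise, Step 3 makes only finitely many deletions in shells with $a_j\ge\delta/\eta$.

By (17), all sufficiently late unpredicted times therefore have $\|z_t\|\le80\gamma^2\delta$. At these times, (12) gives $V_{t+1}^*\le4\gamma^p(81q\gamma^2\delta)^p$. If there are infinitely many unpredicted times, then (11) keeps $V_t^*$ below this bound from some time on, and we use $\ell(z_t)\le2V_t^*$. If there are finitely many, then (11) gives $z_t\to0$. Letting $\delta$ decrease to $\limsup_t\|w_t\|$ completes the proof. ∎

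For the gain bound, knowledge of $q$ and $\gamma$ can be removed by switching on accumulated cost.

**Theorem 2.** *Let Assumption 1 hold. There is one controller, depending only on $\mathscr Z$ and $p$, such that for all $q,\gamma\ge1$, all $f\in\mathcal F(q,\gamma)$ and all $T$,*

$$\sum_{t<T}\ell(z_t)\le C(q\gamma)^{p+d}\log^5(2q\gamma)\,\big(1+\gamma^pE_T\big). \tag{18}$$

**Proof.** The controller works in rounds $k=1,2,\dots$. Round $k$ has one phase for each pair $1\le i,j\le k$. In that phase, a fresh copy of the scheme with parameters $(2^i,2^j)$ runs until the cost of the phase reaches $2^k/(ij)^2$. A phase may last forever.

Since $\ell\le1$, round $k$ costs at most $(\pi^2/6)^22^k+k^2\le4\cdot2^k$. If time $T-1$ belongs to round $k$, the total cost is thus at most $8\cdot2^k$.

Let $i,j\ge1$ be minimal with $2^i\ge q$ and $2^j\ge\gamma$. If $k\le\max\{i,j\}$, the total cost is at most $16q\gamma$. Otherwise, phase $(i,j)$ of round $k-1$ has been completed. Since $f\in\mathcal F(2^i,2^j)$, Theorem 1 applies to that phase and gives

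$$\frac{2^{k-1}}{(ij)^2}\le C(q\gamma)^{p+d}\big(1+\gamma^p\log(2\gamma)E_T\big).$$

As $i,j\le\log(2q\gamma)$, this implies (18). ∎

**Remark 2.** Let $\Gamma$ be the gain given by (18). Suppose that admissible disturbances are generated by unmodeled dynamics with $E_T\le b'+\delta^p\sum_{t<T}\ell(z_t)$ for all $T$. If $\delta\Gamma<1$, then (18) gives $\sum_t\ell(z_t)<\infty$, and hence $z_t\to0$.

## 4. Worst-case examples

Apart from $q$ and logarithms, the coefficient of $E_T$ in (9) is $\gamma^d\cdot\gamma^p\cdot\gamma^p$. There are about $\gamma^d$ cells per shell. A disturbance of relative size $1/\gamma$ corrupts a sample. Finally, each trial of a cell may lead to a cost $\gamma^p$ times its stage cost. We now show that all three losses can be forced together.

**Theorem 3.** *Let $n\ge2$, $m\ge1$ and $\mathscr Z=[-1,1]^d$. There are an absolute constant $q_0$ and a constant $\gamma_0=\gamma_0(n,m,p)$ with the following property. If $q\ge q_0$, $\gamma\ge\gamma_0$, and one controller has gain $\Gamma$ on every $f\in\mathcal F(q,\gamma)$, then*

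$$\Gamma\ge c\left(\frac{\gamma}{\log^3\gamma}\right)^{2+d/p}.$$

*The controller may know $q$ and $\gamma$, and the constant $b$ in (2) may depend on $f$.*

The systems in the proof have two hidden routes to the origin. One is a small bump, repeated at all small scales. The other is a trap, present at one of very many scales. Each attempt to find the bump doubles the size of the state. While both routes are masked by disturbances, the state can be reduced only after a large excursion.

**Proof.** Part a) constructs a finite family of systems, and part b) bounds their known-model gain. Part c) shows that searching for the bump is expensive, and part d) concludes by averaging.

**a) Construction:** Let $K$ be a sufficiently large multiple of 4, and set

$$A=2^{K/4},\qquad\varepsilon=\frac1{4KA},\qquad I=\lceil A^{2p+d}\rceil,\qquad\rho_i=\frac{2^{-i}}A,\qquad r_{\min}=\frac{\rho_I}2.$$

Write $\langle s\rangle=\min\{1,\max\{0,s\}\}$. All systems below vanish where $x^1\le0$. Where the *radius* $r=x^1$ is positive, define

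$$\zeta=(\theta,\xi,v)\in[-1,1]\times[-1,1]^{n-2}\times[-1,1]^m$$

by saturating each entry of $(x^2,\dots,x^n,u)/r$ to $[-1,1]$.

The entry $v^1$ selects among five modes, called *advance*, *wait*, *stop*, *load* and *push*, through the weights

$$\mu_{\rm a}=\langle1-|6v^1+6|\rangle,\qquad\mu_{\rm w}=\langle1-|6v^1+4|\rangle,\qquad\mu_{\rm s}=\langle1-|6v^1+2|\rangle,$$

$$\mu_{\rm l}=\langle1-|6v^1|\rangle,\qquad\mu_{\rm p}=\langle6v^1-1\rangle.$$

At most one weight is nonzero, and each can be given any value in $[0,1]$. Define

$$\begin{aligned}
r^+&=\min\Big\{1,\ \max\big\{r\,2^{\mu_{\rm p}+\mu_{\rm a}(1-2\langle\theta\rangle)},\ \min\{r,r_{\min}\}\big\}\Big\},\\
\theta^+&=\mu_{\rm a}\big\langle\langle\theta\rangle+1/K\big\rangle+\mu_{\rm l}\,\sigma/K-\mu_{\rm w}\langle-2\theta\rangle,\\
\xi^+&=(\mu_{\rm l},\xi^1,\dots,\xi^{n-3}),
\end{aligned} \tag{19}$$

where $\sigma=\langle\xi^{n-2}\rangle$. If $n=2$, the shift register $\xi$ is absent and $\sigma=1$. The reference system is $f_0(z)=r^+(1,\theta^+,\xi^+)$.

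Tile the box $[\frac12,1]\times[0,\frac1{2K}]\times[\frac12,1]^{d-2}$ with cubes of side $2\varepsilon$, and let $\Omega$ be the set of their centers. Then $|\Omega|=K^{d-1}A^d$. With $\operatorname{frac}$ denoting the fractional part, define for $\omega\in\Omega$ and $1\le i\le I$

$$g_\omega(z)=\begin{cases}\max\big\{0,\ \varepsilon-\|(\operatorname{frac}(\log r),\zeta)-\omega\|\big\},&r\le1/A,\\0,&r>1/A,\end{cases}$$

$$\psi_i(r)=\big\langle3-|\log(r/\rho_i)+2|\big\rangle.$$

At any point, at most one bump $g_\omega$ and at most six traps $\psi_i$ are nonzero. Also, $\psi_i=1$ on $[\rho_i/16,\rho_i]$. Our systems are

$$f_{\omega,i}(z)=\Big(1-\mu_{\rm s}\max\{\langle-2\theta\rangle,\psi_i(r)\}\Big)\,r^+\,\big(1,\ \theta^+-g_\omega(z),\ \xi^+\big). \tag{20}$$

If $g_\omega(z)>0$, then $\mu_{\rm p}=1$ and $\theta^+=0$. Hence $f_{\omega,i}$ maps into $[-1,1]^n$, and its norm equals its first entry.

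To check Lipschitz continuity, write $f_{\omega,i}=rF(\log r,\zeta)$. The function $\log(r^+/r)$ takes values in $[-1,1]$ and is Lipschitz in $(\log r,\zeta)$. So is $g_\omega$ Lipschitz in these variables, since it tends to zero from both sides at integer values of $\log r$. Thus $F$ is bounded and Lipschitz, with absolute constants. The map $z\mapsto(\log r,\zeta)$ has local Lipschitz constant at most $2/r$, and $\|f_{\omega,i}\|\le2r$. It follows that $f_{\omega,i}$ is $q_0$-Lipschitz on the convex set $\mathscr Z$, with $q_0$ absolute.

**b) Known-model gain:** We show that $f_{\omega,i}\in\mathcal F(q_0,CK^3A)$. Write $\rho=\rho_i$, $\omega=(\omega^1,\theta_*,\xi_*,v_*)$ and $r_t=\max\{x_t^1,0\}$.

The controller applies $u_t=r_tv_t$ with $\|v_t\|\le1$. Then $\|z_{t+1}\|=\|x_{t+1}\|\le r_{t+1}+2\|w_t\|$, so it suffices to bound $\sum r_t^p$. Since it knows the system, the controller can compute $w_t$ after each step.

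Call a step *$\delta$-quiet* if $\|w_t\|\le\delta r_t/8$, where $\delta\le1$. Outside the stop mode, the undisturbed successor has radius in $[r_t/2,2r_t]$. In a $\delta$-quiet step of this kind, the disturbance therefore changes $\log r$, $\theta$ and each entry of $\xi$ by at most $\delta$.

The controller works in episodes, whose type depends on the initial radius $r$. Modes are used with weight one unless stated otherwise.

*Type 1: $r=0$ or $\rho/16\le r\le\rho$.* Take one stop step. The next state is $w_t$.

*Type 2: $0<r<\rho/16$.* Let $\delta_1=\varepsilon/(8n)$. Perform the following steps, aborting after the first one that is not $\delta_1$-quiet.

1. Push with the weight $\mu_{\rm p}\in[0,1)$ for which $\operatorname{frac}(\log r+\mu_{\rm p})=\omega^1$.
2. Load $n-1$ times, with weights $K\theta_*/\xi_*^1,\ \xi_*^{n-2},\dots,\xi_*^1$. For $n=2$, load once with weight $K\theta_*$.
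3. Apply $v=v_*$.
4. Wait until $\theta\le-1/2$, and then take a stop step.

Without disturbances, items 1 and 2 bring $(\operatorname{frac}(\log r),\theta,\xi)$ exactly to $(\omega^1,\theta_*,\xi_*)$. With quiet steps, the error is at most $n\delta_1=\varepsilon/8$. In item 3 we thus have $g_\omega\ge7\varepsilon/8$, and afterwards $\theta\le-\varepsilon/2$. Each quiet wait step replaces $\theta$ by at most $2\theta+\delta_1\le\frac32\theta$. The episode therefore has at most $CK$ steps, and its stop step leads to the state $w_t$.

The quiet disturbances change $\log r$ by at most $CK\delta_1\le1$ in total. All radii at which the episode acts, and those of their undisturbed successors, are thus at most $8r\le\rho/2$. In particular, the condition $r_t\le1/A$ needed in item 3 holds. The episode contributes at most $CKr^p$ to $\sum r_t^p$.

*Type 3: $r>\rho$.* Let $\delta_2=K^{-2}$. Advance until the radius is at most $\rho$, aborting after the first step that is not $\delta_2$-quiet. The term $r_{\min}$ in (19) is inactive, since $\rho\ge2r_{\min}$. After $k$ quiet steps, induction gives

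$$\langle\theta\rangle\ge\min\{k(1/K-\delta_2),\,1-\delta_2\}\ge\min\{k/K,1\}-1/K.$$

The next quiet step thus increases $\log r_t$ by at most $1-2\min\{k/K,1\}+3/K$. The partial sums of these numbers are at most $K/4+4$, and the numbers are at most $-1/2$ for $k\ge K$. The episode is therefore finite and contributes at most $CK(Ar)^p$.

To sum over episodes, let $H(r)=r$ for $r\le\rho$ and $H(r)=Ar$ for $r>\rho$. Each episode contributes at most $CKH(r)^p$. Suppose that an episode ends with step $t$, and let $r'=r_{t+1}$.

- After a stop step, $r'\le\|w_t\|$.
- After an aborted episode of type 2, $r'\le2r_t+\|w_t\|\le CKA\|w_t\|$. If $r'>\rho$, then also $r'\le2\|w_t\|$, since the undisturbed successor has radius at most $\rho/2$.
- After an aborted episode of type 3, $r'\le2r_t+\|w_t\|\le CK^2\|w_t\|$.

In these cases, $H(r')\le CK^2A\|w_t\|$. The remaining case is a completed episode of type 3, for which $H(r')\le\rho\le H(r)$. It cannot occur twice in a row.

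The sum of $H(r)^p$ over the episodes starting before $T$ is consequently at most $2A^p+2(CK^2A)^pE_T$. The controller thus has gain at most $CK^3A$.

**c) Cost of searching:** Run an arbitrary controller on the undisturbed system $f_0$, from $x_0=(1,0,\dots,0)$. By (19), $\theta_t\ge0$ and $r_t\ge r_{\min}$ for all $t$. Hence $R_T:=\sum_{t<T}r_t^p\to\infty$.

Call $t$ a *test* if $g_\omega(z_t)>0$ for some $\omega$, and a *peak* if $\theta_t>1/2$. A test has $r_t\le1/A$, $\theta_t\le1/(2K)$ and $r_{t+1}=2r_t$. At every time that is not a peak, $r_{t+1}\ge r_t$.

Let $t$ be a test, and let $\tau$ be the first subsequent peak. We claim that

$$r_\tau\ge Ar_t/2. \tag{21}$$

If the radius reaches 1 during $[t,\tau]$, then $r_\tau=1$ and (21) holds. Otherwise, let $\bar\theta=\max\{\theta,1/K\}$, and let $G(y)=y-y^2$ for $0\le y\le1/2$ and $G(y)=1/4$ for $y>1/2$. For $t\le s<\tau$, equation (19) gives $\bar\theta_{s+1}\le\bar\theta_s+\mu_{\rm a}/K$, with $\mu_{\rm a}$ evaluated at time $s$. Since $G$ is concave and nondecreasing,

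$$KG(\bar\theta_{s+1})-KG(\bar\theta_s)\le\mu_{\rm a}(1-2\theta_s)\le\log(r_{s+1}/r_s).$$

Summing gives $\log(r_\tau/r_t)\ge K/4-KG(1/K)\ge K/4-1$, which is (21).

Now split the times before $T$ that are not peaks into maximal runs of consecutive times. Within a run, the radius at least doubles from one test to the next. The sum of $r_t^p$ over its tests is thus at most twice the last term. We apply (21) to each run that is followed by a peak before $T$. The remaining run, if there is one, contributes at most 2. Therefore

$$\sum_{t<T,\ t\text{ a test}}r_t^p\le2(2/A)^pR_T+2. \tag{22}$$

**d) Averaging:** Suppose that the controller has gain $\Gamma$ on every $f_{\omega,i}$. The family is finite, so one constant $b$ serves for all its members.

The trajectory of part c) is also a closed-loop trajectory of $f_{\omega,i}$, under the admissible disturbance $w_t=f_0(z_t)-f_{\omega,i}(z_t)$. We have $\theta_t\ge0$, and the trap and the bump act in different modes. Hence

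$$\|w_t\|^p\le(2r_t)^p\big(\psi_i(r_t)^p+g_\omega(z_t)^p\big).$$

By (22), the average of $E_T$ over $(\omega,i)$ is at most

$$2^p\bigg(\frac6IR_T+\frac{\varepsilon^p}{|\Omega|}\sum_{t<T,\ t\text{ a test}}r_t^p\bigg)\le C\big(A^{-2p-d}R_T+1\big).$$

Averaging (2) gives $R_T\le b+C\Gamma^p(A^{-2p-d}R_T+1)$. Letting $T\to\infty$ yields $\Gamma\ge cA^{2+d/p}$.

Finally, for large $\gamma$, take the largest multiple $K$ of 4 for which the gain $CK^3A$ of part b) is at most $\gamma$. Then the family lies in $\mathcal F(q,\gamma)$ and $A\ge c\gamma/\log^3\gamma$. ∎

Kinky inference also applies to Hölder continuous systems. For these, the number of cells needed per shell grows without bound near the origin. The next result shows that no other method avoids this obstruction.

**Theorem 4.** *Let $n,m\ge1$, $\mathscr Z=[-1,1]^d$, $q>0$ and $0<\lambda<1$. For every controller, there is a map $f:\mathscr Z\to\mathscr X$ with $f(0)=0$ and*

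$$\|f(z)-f(z')\|\le q\|z-z'\|^\lambda\qquad\text{for all }z,z'\in\mathscr Z,$$

*on which that controller has no finite gain, although a static feedback has gain 1.*

**Proof.** Let $\mathbf e=(1,0,\dots,0)$, of the appropriate dimension, and set

$$h_k=4^{-k},\qquad\delta_k=(h_k/q)^{1/\lambda},\qquad I_k=\lfloor h_k/(4\delta_k)\rfloor.$$

Since $\lambda<1$, we have $I_k\to\infty$. Choose $k_0\ge1$ such that $I_k\ge1$ and $2^\lambda h_k^{1-\lambda}\le q$ for all $k\ge k_0$.

For each such $k$, feed the constant state sequence $x_t=h_k\mathbf e$ to the controller. The open intervals of radius $\delta_k$ around the points $2i\delta_k\le h_k/2$, $1\le i\le I_k$, are disjoint. Hence one of these points, say $s_k$, has the following property for infinitely many $T$: the inequality $|u_t^1-s_k|<\delta_k$ holds for at most $T/I_k$ of the times $t<T$. Define

$$f(x,u)=\mathbf e\,\sup_{k\ge k_0}\ \min\Big\{\max\{0,\,h_k-2|x^1-h_k|\},\ q|u^1-s_k|^\lambda\Big\}.$$

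Since $\min\{2s,h_k\}\le qs^\lambda$ for $s\ge0$, both terms in each minimum satisfy the Hölder bound, and so does $f$.

The $k$-th term vanishes unless $x^1\in(h_k/2,3h_k/2)$, and these intervals are disjoint. The feedback that applies $u=s_k\mathbf e$ on the $k$-th interval, and $u=0$ elsewhere, gives $x_{t+1}=w_t$ and $\|z_t\|=\|x_t\|$. It has gain 1.

For the given controller, $x_t=h_k\mathbf e$ is a closed-loop trajectory under $w_t=h_k\mathbf e-f(z_t)$. This disturbance has norm at most $h_k$, and it vanishes unless $|u_t^1-s_k|<\delta_k$. If (2) held, then

$$Th_k^p\le b+\Gamma^ph_k^p\,T/I_k$$

for infinitely many $T$. Thus $\Gamma^p\ge I_k$ for every $k\ge k_0$, which is impossible. ∎

## 5. Conclusion

On a known compact invariant set, one predictive controller has finite $\ell_p$-gain on every Lipschitz system with an equilibrium at the origin for which finite gain is attainable by state feedback. On the cube, for $n\ge2$ and a fixed, sufficiently large Lipschitz bound, the optimal worst-case gain of deterministic adaptive control is

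$$\gamma^{\,2+(n+m)/p+o(1)}\qquad\text{as }\gamma\to\infty.$$

For Hölder exponents below one, it is infinite.

We have not determined the logarithmic factors, the optimal dependence on $q$, or the exponent for $n=1$. The scheme requires min–max dynamic programming and is not claimed to be computationally efficient. The invariant set is assumed to be known, and learning it is a separate problem.
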